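# The Patient Continual Learner: Never Forgetting with Optimal Memory in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner *never forgets* if, at every moment, it solves every task it has seen. The Ideal Continual Learner (ICL) of Peng, Giampouras and Vidal achieves this by storing the set of all common solutions, and they argue that nothing less will do. That set is expensive: for linear classifiers in $\mathbb R^3$ it takes $\Omega(T)$ bits after $T$ tasks, even if the tasks arrive in random order. We show that in random order it can be dispensed with, for every learnable model class. We propose the *Patient Continual Learner* (PCL), which combines a few checkpoints with a small buffer. For a class of VC dimension $d$, PCL stores $\tilde O(d^2/\delta)$ tasks and, with probability $1-\delta$, never forgets a single example. If the class has a finite mistake bound, a buffer of fixed size suffices for an infinite, drifting stream. We also prove a matching lower bound against all learners. For linear classifiers in $\mathbb R^n$ and tasks of $m$ examples, never forgetting costs $\tilde\Theta(mn^2/\delta)$ bits, and PCL attains this in polynomial time.

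## 1 Introduction

An agent that learns tasks one after another risks *catastrophic forgetting*: fitting the present task can undo its solutions to earlier ones. Peng et al. (2023) described an agent that is immune to this. If the tasks share a minimizer, their Ideal Continual Learner maintains the set $\mathcal K_t$ of all models that solve the first $t$ tasks. They interpreted ***memory-based***, ***regularization-based*** and ***expansion-based*** methods as implementations or approximations of it. They also argued that $\mathcal K_t$ is *minimal*, because a discarded model might be the only one that a future task accepts.

For linear regression, $\mathcal K_t$ is an affine subspace and is cheap to store. For classification, it can be as complicated as the data. Two questions follow.

**(Q1)** *Must an agent that never forgets store $\mathcal K_t$? If not, what is the **true** minimal memory?* Knoblauch and Diethe (2026) showed that $\mathcal K_t$ is unnecessary for special solution sets, such as intervals. General results point the other way: Chen et al. (2022) proved that memory linear in the number of tasks can be unavoidable.

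**(Q2)** *Can a **fixed** buffer prevent forgetting over **infinitely many** tasks?* Peng et al. (2023) raised this difficulty in their discussion of set-theoretical estimation. Known methods eventually solve all sufficiently late tasks, but may lose early ones.

We study both questions when the tasks come in random order, a standard model in this literature (Baxter, 2000; Evron et al., 2022). Existing guarantees there bound the *average* forgetting, which allows some tasks to be lost entirely. We allow none to be lost.

**Our Contributions.**

- We show that random order does not make ICL affordable. Every learner that answers with a single model from the class needs $\Omega(T)$ bits, even for linear classifiers in $\mathbb R^3$.
- We answer (Q1). PCL never forgets with memory polylogarithmic in $T$, for *every* class of finite VC dimension, including deep ReLU networks. Its memory is quadratic in the dimension and inversely proportional to the failure probability. We prove that both dependences are necessary.
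- We answer (Q2). Given any online learner with a finite mistake bound, PCL never forgets on an infinite stream and stores a bounded number of tasks over its whole life.

| Section | Message |
|---|---|
| §2 | ICL needs linear memory (Proposition 1) & definition of PCL (Definition 1) |
| §3 | PCL never forgets for VC classes (Theorem 1) & for infinite streams (Theorem 2) |
| §4 | Linear classification, linear regression & deep networks |
| §5 | The memory of PCL is optimal (Theorem 3) & random order is needed (Proposition 4) |

*Table 1: Organization and main results.*

## 2 Continual Learning Basics: Memory

### 2.1 Problem Setup

A *task* $D$ is a set of at most $m$ labeled examples $(x,y)$. A predictor $f$ *solves* $D$ if $f(x)=y$ for all $(x,y)\in D$, and *fails* $D$ otherwise. Given a model class $\{f_w:w\in\mathcal W\}$ and tasks $D_1,D_2,\dots$, put
$$\mathcal G_t:=\{w: f_w\text{ solves }D_t\},\qquad \mathcal K_t:=\mathcal G_1\cap\dots\cap\mathcal G_t .$$

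**Assumption 1 (Shared Multitask Model).** Some $w^*\in\mathcal W$ solves all tasks.

A learner reads each task once. It *never forgets* if, for every $t$, its predictor after task $t$ solves $D_1,\dots,D_t$. The predictor is given only $x$, with no task identity, and need not belong to the model class.

A learner *uses $M$ bits* if it keeps an $M$-bit state between tasks and its predictor is determined by that state. The next state may be any randomized function of the current state and the new task.

**Assumption 2 (Random Order).** $D_1,\dots,D_T$ is a uniformly random ordering of an arbitrary list of tasks.

This covers i.i.d. tasks, by conditioning on the list.

The *dimension* $d\ge1$ of the class is the VC dimension of the sets $\{D: f_w\text{ fails }D\}$, $w\in\mathcal W$. For binary classifiers of ordinary VC dimension $v$, Sauer's lemma gives $d=O(v\log 2m)$. The notation $\tilde O$ hides factors polylogarithmic in the parameters, including $T$ when it is finite.

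### 2.2 ICL $=$ Linear Memory

Linear classifiers are the models $f_w(x)=\mathbf 1[\langle w,x\rangle>0]$.

**Proposition 1.** *Consider linear classifiers in $\mathbb R^3$ with $m=1$, under Assumptions 1 and 2. Suppose a learner always predicts with a linear classifier, and never forgets with probability at least $4/5$. Then it uses at least $(T-1)/200$ bits.*

This applies to every implementation of ICL, since a state that determines $\mathcal K_t$ also determines an element of it. Saving memory therefore requires leaving the model class.

### 2.3 The Patient Continual Learner (PCL)

Divide time into *epochs*. Epoch $j\ge0$ consists of the $2^j$ times $2^j,\dots,2^{j+1}-1$. At its end, a *base learner*, specified in §3, supplies a predictor $h_j$, called a *checkpoint*. The base learner is allowed to forget.

**Definition 1 (The Patient Continual Learner).** PCL with *patience* $L\ge1$ keeps the checkpoints and a buffer.

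- **Store.** A task arriving in epoch $j$ enters the buffer, unless $j\ge L+1$ and all of $h_{j-L-1},\dots,h_{j-1}$ solve it.
- **Predict.** If $x$ occurs in the buffer, return its stored label. Otherwise, find the latest $L+1$ consecutive checkpoints that agree at $x$, and return their common value. If there are none, return anything.

Thus, outside the buffer, PCL adopts a new opinion about $x$ only after that opinion has lasted $L+1$ epochs.

### 2.4 PCL is Sufficient

**Proposition 2 (Sufficiency).** *Under Assumption 1, suppose every checkpoint $h_i$ solves every unstored task from epochs $0,\dots,i-L$. Then PCL never forgets.*

The hypothesis is mild. A checkpoint trained on $2^i$ tasks typically fails about a fraction $d/2^i$ of all tasks, so it fails about $d$ recent ones. But fewer than $2^{i-L+1}$ tasks are $L$ epochs old. Once $2^L\gg d$, it probably solves all of those by generalization alone.

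A task is therefore vulnerable for only $L$ epochs after it arrives. The prediction rule waits longer than that, so a wrong opinion formed in this period is never adopted.

## 3 Learnable $=$ Never Forgetting

### 3.1 Finitely Many Tasks

Our first base learner is a variant of boosting by majority (Freund, 1995), restarted in each epoch. Let $R:=\lceil8\ln T\rceil$. If the epoch has length $s<R$, output any predictor. Otherwise, cut it into $R$ blocks of $\lfloor s/R\rfloor$ tasks, ignoring the remainder. For $r=1,\dots,R$:

1. Define the *score* of a task as the number of models among $w_1,\dots,w_{r-1}$ that fail it.
2. For each score, keep the first $k$ tasks of block $r$ with that score.
3. Find $w_r$ solving all kept tasks (*joint training*), and discard those tasks.

The checkpoint is the plurality vote of $f_{w_1},\dots,f_{w_R}$.

**Proposition 3.** *Let $T\ge3$, $\eta\in(0,1)$ and $k=\lceil C(d+\ln(R/\eta))\rceil$, where $C$ is a large absolute constant. Put $A:=5kR^2$. Under Assumptions 1 and 2, with probability at least $1-\eta$, the checkpoint of an epoch of length $s$ fails at most $AT/s$ of the tasks outside that epoch.*

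Combining Propositions 2 and 3 gives our main result.

**Theorem 1 (Finite Dimension $\Rightarrow$ Never Forgetting).** *Let $T\ge3$ and $\delta\in(0,1/2)$, and suppose Assumptions 1 and 2 hold for a class of dimension $d$. For suitable $k$ and $L$, with probability at least $1-\delta$, PCL never forgets and holds at most*
$$O\!\left(\frac{\big(d+\log\frac{\log T}{\delta}\big)^2\log^6T}{\delta}\right)=\tilde O\!\left(\frac{d^2}{\delta}\right)$$
*tasks and $O(\log^2T)$ models. It performs joint training $O(\log^2T)$ times, each time on $\tilde O(d)$ tasks.*

The memory bound can be enforced as a hard cap, by counting an overflow as a failure.

**Remark 1 (The Converse).** Consider binary classes with $m=1$. Each model in Theorem 1 can be stored as the tasks it was trained on, so finite VC dimension implies that polylogarithmically many stored examples suffice. If the dimension is infinite, random labels on $T$ shattered points require $\Omega(T)$ bits. So in random order, the classes that admit never forgetting with polylogarithmic memory are exactly the PAC learnable ones.

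### 3.2 Infinitely Many Tasks

We now let $T=\infty$ and allow the task distribution to change.

**Assumption 3 (Bounded Drift).** The tasks are independent, $D_t\sim P_t$, and $P_s\le\kappa P_t$ as measures for all $s,t$.

The case $\kappa=1$ is an i.i.d. stream.

An *online learner with mistake bound $B\ge1$* is a deterministic algorithm that holds a current predictor and changes its state only when that predictor fails the arriving task. This happens at most $B$ times on any stream satisfying Assumption 1 (Littlestone, 1988).

Take $h_j$ to be the predictor that was current for the most steps of epoch $j$. Put $\lambda:=\kappa\ln(3e(B+1)/\delta)$. In addition to the tasks in Definition 1, store the tasks on which mistakes occur, and the first $\lceil2\lambda\rceil$ tasks seen by each current predictor.

**Theorem 2 (A Fixed Buffer for a Lifetime).** *Let $\delta\in(0,1/2)$, and suppose Assumptions 1 and 3 hold. For suitable $L$, with probability at least $1-\delta$, PCL never forgets on the entire infinite stream, and the total number of tasks it ever stores is*
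$$O\!\left(\frac{\kappa^2B^2\log^2(B/\delta)}{\delta}\right).$$
*Apart from these and the online learner, it keeps at most $B+1$ predictors and $O(B)$ time counters.*

**Remark 2 (The Buffer and Generalization).** PCL solves every new task that its last $L+1$ checkpoints solve. By (2) in Appendix B, with probability at least $1-\delta$, its failure rate on fresh tasks is at most $\lambda(B+1)2^{L+3}/t$ at every time $t\ge2^{L+1}$. So the $1/t$ learning rate is preserved.

## 4 Examples of PCL

### 4.1 Continual Linear Classification

Let the inputs be vectors of $n$ integers with $b$ bits each. Then $d=O(n\log2m)$. Joint training is a linear program, which has a solution of $O(n^2(b+\log n))$ bits.

The buffer is used only for lookup. We may therefore replace each buffered input by a pairwise independent hash value from a range of size at least $(mT)^2/\delta$. With probability at least $1-\delta$, no two distinct inputs of the stream collide. Theorem 1 then gives:

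**Corollary 1.** *Under Assumptions 1 and 2, a polynomial-time learner for linear classifiers never forgets with probability at least $1-\delta$, using $\tilde O\big(mn^2(b+1/\delta)\big)$ bits.*

### 4.2 Continual Linear Regression

Peng et al. (2023) left aside the case where the shared minimizer is only approximate. PCL handles it, in any Hilbert space. Suppose $\|x\|\le1$ on all examples, and some $w^*$ with $\|w^*\|\le\rho$ satisfies $|\langle w^*,x\rangle-y|\le\varepsilon/2$ on all examples.

Reinterpret "solves" as having error at most $\varepsilon$ on each example. Say that checkpoints "agree" at $x$ if their values span an interval of length at most $2\varepsilon$, and predict its midpoint. The proof of Proposition 2 then bounds the error on every past example by $2\varepsilon$. The proof of Theorem 2 is unchanged.

For the online learner, start at $w=0$. On a failed task, choose an example with residual $r=\langle w,x\rangle-y$, $|r|>\varepsilon$, and subtract $(\varepsilon/2)\operatorname{sign}(r)\,x$ from $w$. This lowers $\|w-w^*\|^2$ by at least $\varepsilon^2/4$, so $B\le4\rho^2/\varepsilon^2$.

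Hence, under Assumption 3, $\tilde O(\kappa^2\rho^4/(\varepsilon^4\delta))$ stored tasks keep every past error below or at $2\varepsilon$ forever. This number does not depend on the dimension.

### 4.3 Deep Continual Learning

ReLU classifiers with $n$ weights and $\ell$ layers have VC dimension $O(n\ell\log n)$ (Bartlett et al., 2019). Theorem 1 gives a buffer of $\tilde O(n^2\ell^2/\delta)$ tasks.

Any architecture with $n$ weights of $b$ bits has $B\le nb$, by the halving algorithm. Theorem 2 then applies with no dependence on $T$. Both statements concern memory; training may be computationally hard.

## 5 PCL is Minimal

The quadratic dependence in Theorems 1 and 2 has two sources. The patience must satisfy $2^L\approx d/\delta$. Each checkpoint is then tested on $2^L$ times more tasks than it was trained on, and fails about $d\,2^L$ of them. No learner can avoid this product.

**Theorem 3 (Minimality).** *Let $n\ge5$, $m\ge1$, $\delta\le10^{-6}$ and $T\ge mn^4/\delta^2$. Suppose a learner never forgets with probability at least $1-\delta$ on $T$ i.i.d. tasks, for every task distribution that satisfies Assumption 1 for linear classifiers in $\mathbb R^n$. Then it uses $\Omega(mn^2/\delta)$ bits.*

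*This holds even for inputs with at most five nonzero coordinates, each an integer of $O(\log T)$ bits, and for a subclass with mistake bound $O(n)$.*

Together with Corollary 1, this determines the memory needed by linear classifiers with polylogarithmic input precision: it is $\tilde\Theta(mn^2/\delta)$ bits. It also shows that Theorem 2 is optimal in $B$ and $\delta$, up to logarithmic factors.

Finally, the assumption on the order cannot be removed.

**Proposition 4.** *Consider linear classifiers in $\mathbb R^5$ with $m=1$, under Assumption 1 alone. Every learner that never forgets with probability at least $4/5$ uses $\Omega(T)$ bits.*

**Remark 3 (Shuffle $+$ Expand).** Shuffling the tasks does not help a learner confined to the model class (Proposition 1). Leaving the model class does not help in adversarial order (Proposition 4). Doing both reduces the memory from linear to polylogarithmic in $T$.

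## 6 Conclusion

In random order, an agent can avoid forgetting without knowing which models solve its past. Generalization protects the old tasks. The recent ones are protected by a small buffer and a delay in changing predictions. This works for every learnable class, and its memory cost is optimal up to logarithmic factors.

The results have limitations. They concern the examples actually observed, and they assume a shared model, exact or approximate. We have not optimized the logarithmic factors, and we do not prove that the dependence on $\kappa$ is tight.

## References

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

Baxter, J. A model of inductive bias learning. *JAIR*, 2000.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

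Board, R. and Pitt, L. On the necessity of Occam algorithms. *Theoretical Computer Science*, 1992.

Chakrabarti, A., Cormode, G., and McGregor, A. Robust lower bounds for communication and stream computation. *STOC*, 2008.

Chan, T. and Chen, E. Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 2007.

Chen, X., Papadimitriou, C., and Peng, B. Memory bounds for continual learning. *FOCS*, 2022.

Evron, I., Moroshko, E., Ward, R., Srebro, N., and Soudry, D. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

Evron, I., et al. Continual learning in linear classification on separable data. *ICML*, 2023.

Floyd, S. Space-bounded learning and the Vapnik–Chervonenkis dimension. *COLT*, 1989.

Freund, Y. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

Gallant, S. Perceptron-based learning algorithms. *IEEE Transactions on Neural Networks*, 1990.

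Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Knoblauch, J., Husain, H., and Diethe, T. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.

Knoblauch, J. and Diethe, T. Optimal continual learning, revisited. arXiv:2612.28835, 2026.

Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

McClelland, J., McNaughton, B., and O'Reilly, R. Why there are complementary learning systems in the hippocampus and neocortex. *Psychological Review*, 1995.

Peng, L., Giampouras, P., and Vidal, R. The ideal continual learner: An agent that never forgets. *ICML*, 2023.

Schapire, R. The strength of weak learnability. *Machine Learning*, 1990.

Schliserman, M., Buzaglo, G., Evron, I., and Soudry, D. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.

## A Related Works

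**Memory in Continual Learning.** Knoblauch et al. (2020) argued that optimal continual learning requires perfect memory. Knoblauch and Diethe (2026) corrected that claim: it fails for nested sets and intervals, and holds in a modified form for Boolean clauses. Their learners answer with a single model, as in Proposition 1. Chen et al. (2022) proved a linear lower bound that also covers predictors outside the class. They overcame it by boosting over logarithmically many passes, whereas PCL makes one pass.

**Random Task Orders.** Evron et al. (2022, 2023) analyze forgetting for linear regression and classification, and Schliserman et al. (2026) extend this line of work to homogeneous networks. These works follow a single evolving model. By Proposition 1, such a learner cannot in general meet our requirement with sublinear memory.

**Ideas We Borrow.** Learning in small space by boosting is due to Schapire (1990) and Freund (1995), and Proposition 3 uses Freund's potential. Keeping the longest-surviving predictor is the idea of Gallant's (1990) pocket algorithm. Board and Pitt (1992) patch a hypothesis with a list of exceptions, which needs a second look at the data. Floyd (1989) gave space-bounded learners for special classes. Pairing an episodic store with slow consolidation goes back at least to McClelland et al. (1995).

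Propositions 1 and 4 use the standard indexing argument; compare Chan and Chen (2007) for streaming linear programs and Chakrabarti et al. (2008) for random order. To our knowledge, the rule in Definition 1 and Theorems 1–3 are new.

## B Proofs

We use three standard facts.

**(F1) Nets** (Blumer et al., 1989). There is an absolute constant $C_0$ with the following property. Take a family of subsets of a finite set, with VC dimension at most $d$, and a uniformly random subset of size $k\ge C_0(d+\ln(1/\eta))$. With probability at least $1-\eta$, this subset meets every member of the family that contains more than a quarter of the ground set.

**(F2) Chernoff bounds.** Let $X$ be a sum of independent indicators, or a hypergeometric variable (Hoeffding, 1963). If $\mathbb EX\le\mu$, then $\Pr(X\ge2\mu)\le e^{-\mu/3}$. If $\mathbb EX\ge\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$.

**(F3) Information.** If $\sigma$ has $M$ bits and $Y_1,\dots,Y_N$ are independent, then $\sum_iI(\sigma;Y_i)\le M$, in nats. Pinsker's inequality states $\mathrm{TV}^2\le\mathrm{KL}/2$. In particular, a guess of a uniform bit $Y_i$ from $\sigma$ errs with probability at least $\frac12-\sqrt{I(\sigma;Y_i)/2}$.

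### Proof of Proposition 1

Let $N=T-1$ and $\varphi(s)=(1,s,s^2)$. Draw uniform bits $z_1,\dots,z_N$ and a uniform index $r\in[N]$, all independent. The tasks are the negative examples $\varphi(2i+z_i)$ for $i\in[N]$, and the positive example $\varphi(2r)+\varphi(2r+1)$. Assumption 1 holds for the $w^*$ with
$$\langle w^*,\varphi(s)\rangle=\tfrac34-(s-2r-1+z_r)^2 .$$

A linear classifier that solves the positive task is positive on $\varphi(2r)$ or on $\varphi(2r+1)$. So one that solves all tasks is positive on exactly one of them, and reveals $z_r$.

Condition on the order. Call $i$ *early* if its negative task precedes the positive task, and let $\sigma$ be the state just before the positive task. The pair $(\sigma,z)$ is independent of $r$. If $r=i$ is early, the final state depends on $z_i$ only through $\sigma$.

On average, half of the indices are early. By (F3) and Cauchy–Schwarz, the learner forgets with probability at least $\frac14-\sqrt{M/(2N)}$. This is at most $\frac15$ only if $M\ge N/200$. ∎

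### Proof of Proposition 2

Let $(x,y)$ belong to a past task from epoch $j$. If $x$ occurs in the buffer, its stored label is $y$, by Assumption 1.

Otherwise the task was not stored, so $h_i(x)=y$ for $j-L-1\le i\le j-1$. By hypothesis, also $h_i(x)=y$ for $i\ge j+L$.

The first group is a window of $L+1$ agreeing checkpoints. So the latest such window exists and starts at an index at least $j-L-1$. It has $L+1$ indices, so it is not contained in $\{j,\dots,j+L-1\}$. It therefore contains a checkpoint with value $y$, and PCL predicts $y$. ∎

### Proof of Proposition 3

If $s<R$, the bound exceeds $T$. Otherwise let $s':=\lfloor s/R\rfloor\ge s/(2R)$ and $n_0:=2kT/s'$.

The checkpoint depends only on its own epoch, so we reveal the blocks of that epoch before any other position. Let $Z_r$ be the list of all tasks outside blocks $1,\dots,r$. Given the first $r-1$ blocks, block $r$ is an initial segment of a uniformly random ordering of $Z_{r-1}$.

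*One round.* Let $n_a$ be the number of tasks of $Z_{r-1}$ with score $a$, and let $F_a$ be the number of those that $w_r$ fails.

Suppose $n_a\ge n_0$. The block then contains at least $2k$ tasks of score $a$ in expectation. By (F2), it contains at least $k$, except with probability $e^{-k/4}$. The first $k$ tasks of score $a$ in the ordering form a uniformly random subset. By (F1), except with probability $\eta/(2R^2)$, every model that solves them has $F_a\le n_a/4$.

There are at most $R^2$ pairs $(r,a)$. So for large $C$, with probability at least $1-\eta$,
$$F_a\le n_a/4+n_0\qquad\text{for all rounds and scores.}\tag{1}$$

*The potential.* Define
$$\Phi_r(a):=\Pr\big(a+\mathrm{Bin}(R-r,\tfrac14)\ge R/2\big),\qquad \Delta_r(a):=\Phi_r(a+1)-\Phi_r(a).$$
Then $\Delta_r\ge0$, $\sum_a\Delta_r(a)\le1$, and $\Phi_{r-1}=\Phi_r+\Delta_r/4$.

Let $\Psi_r$ be the sum of $\Phi_r(\text{score after round }r)$ over $Z_r$. Hoeffding's inequality gives $\Psi_0\le Te^{-R/8}\le1$. Since $Z_r\subset Z_{r-1}$, (1) gives
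$$\Psi_r\le\sum_a\big(n_a\Phi_r(a)+F_a\Delta_r(a)\big)\le\Psi_{r-1}+n_0 .$$
Hence $\Psi_R\le1+Rn_0\le5kR^2T/s$.

Finally, $\Psi_R$ counts the tasks of $Z_R$ that at least $R/2$ models fail. The plurality vote solves all other tasks of $Z_R$, and $Z_R$ contains every task outside the epoch. ∎

### Proof of Theorem 1

Let $J:=\lfloor\log_2T\rfloor+1$ and $\eta:=\delta/(3J)$. Take $k$ and $A$ from Proposition 3, and set $L:=\lceil\log_2(18AJ/\delta)\rceil$.

Fix a completed epoch $i$, and condition on its contents, on the event of Proposition 3. At least $T/3$ tasks lie outside the epoch, and they fill the other positions in uniformly random order. So $h_i$ fails the task at any given outside position with probability at most $3A/2^i$.

*Old tasks.* Epochs $0,\dots,i-L$ contain fewer than $2^{i-L+1}$ tasks. The probability that $h_i$ fails one of them is at most $6A2^{-L}\le\eta$.

*Later tasks.* Epochs $i+1,\dots,i+L+1$ contain fewer than $2^{i+L+2}$ tasks. The number that $h_i$ fails is hypergeometric, with mean at most $12A2^L$. By (F2), it exceeds $24A2^L$ with probability at most $e^{-4A2^L}\le\eta$.

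There are at most $J$ epochs, so all these bad events have total probability at most $3J\eta=\delta$. Outside them, Proposition 2 shows that PCL never forgets, and the buffer holds at most
$$2^{L+1}+24AJ2^L=O(A^2J^2/\delta)$$
tasks. The base learner holds at most $kR$ tasks at a time and trains at most $JR$ models. Substituting $A=5kR^2$ finishes the proof. ∎

### Proof of Theorem 2

Put $A:=\lambda(2B+1)$ and $L:=\lceil\log_2(12A/\delta)\rceil$. For a predictor $g$, let $\operatorname{err}(g):=\sup_tP_t(g\text{ fails})$. By Assumption 3, $g$ fails under every $P_t$ with probability at least $\operatorname{err}(g)/\kappa$.

*Step 1: long-lived predictors are accurate.* Let $g_0,g_1,\dots$ be the successive current predictors; there are at most $B+1$. Let $\ell_a$ be the number of steps for which $g_a$ is current. Given the past when $g_a$ is created,
$$\Pr(\ell_a>u)\le\exp\big(1-u\operatorname{err}(g_a)/\kappa\big).$$
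So with probability at least $1-\delta/3$, we have $\ell_a\operatorname{err}(g_a)\le\lambda$ for all $a$, with the convention $\infty\cdot0=0$. We work on this event.

If $B_i$ mistakes occur in epoch $i$, then $h_i$ is current for at least $2^i/(B_i+1)$ steps. Thus
$$\operatorname{err}(h_i)\le\lambda(B_i+1)2^{-i}.\tag{2}$$

Consider the $g_a$ that have positive error and serve as a checkpoint. Each has finite $\ell_a$, so there is a last epoch $i(a)$ in which it is the checkpoint. These epochs are distinct, so (2) gives
$$\sum_a2^{i(a)}\operatorname{err}(g_a)\le\lambda\sum_a(B_{i(a)}+1)\le A.\tag{3}$$

*Step 2: conditioning.* Condition on the times of all mistakes and on the tasks at those times. This determines all predictors, all checkpoints, and the event of Step 1. The remaining tasks are still independent, and $D_t$ has law $P_t$ conditioned on being solved by the current predictor.

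Call a time *ordinary* if it is not a mistake and not among the first $\lceil2\lambda\rceil$ steps of its current predictor. At an ordinary time the current predictor has $\ell_a>2\lambda$, so its error is below $1/2$. Hence any $g_a$ fails the task at an ordinary time with conditional probability at most $2\operatorname{err}(g_a)$.

*Step 3: forgetting.* Only ordinary tasks can be unstored. Checkpoints of zero error almost surely fail none of them. By (3), the hypothesis of Proposition 2 is violated with probability at most
$$\sum_a2^{i(a)-L+1}\cdot2\operatorname{err}(g_a)\le4A2^{-L}\le\delta/3 .$$

*Step 4: storage.* The predictor $g_a$ can cause a task to be stored under Definition 1 only before time $2^{i(a)+L+2}$. By (3), the expected number of ordinary tasks stored because some checkpoint fails them is at most $8A2^L$. This number is a sum of independent indicators. By (F2), it exceeds $16A2^L$ with probability at most $\delta/3$.

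All other stored tasks number at most $2^{L+1}+(B+1)(\lceil2\lambda\rceil+1)$. The total is $O(A^2/\delta)$.

Each $g_a$ is the checkpoint for an interval of epochs, so $O(B)$ counters describe the whole checkpoint sequence. ∎

### Proof of Theorem 3

Put
$$q:=\lfloor n/5\rfloor,\qquad K:=\Big\lfloor\frac q{400\delta}\Big\rfloor,\qquad N:=4qK^2m,\qquad \tau:=\frac1K .$$
We assume $M\le qKm/5000$ and derive a contradiction.

*The inputs.* There are $q$ *copies* $c$, each with *rows* $i\in[N]$ and *columns* $j\in[2Km]$. The input $x(c,i,j)$ equals $(1,i,i^2,j,j^2)$ on the $c$-th group of five coordinates, and is zero elsewhere. We identify columns with pairs $(u,a)\in[Km]\times\{0,1\}$.

*The tasks.* Independently for each copy, draw a uniform row $r_c$, and an independent uniform column $e_{c,i}$ for every row $i$. Write $e_{c,r_c}=(u_c,a_c)$. Set $s_{c,u_c}:=1-a_c$, and let the other bits $s_{c,u}$, $u\in[Km]$, be independent and uniform. The vector $s_c$ is then uniform and independent of $(r_c,u_c)$.

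Copy $c$ has two kinds of tasks.

- For each row $i$, a *negative task* consists of $x(c,i,e_{c,i})$ with label $0$. The one in row $r_c$ is called *special*.
- Split $[Km]$ into $K$ groups of size $m$. For each group, a *positive task* consists of the inputs $x(c,r_c,(u,s_{c,u}))$, for $u$ in the group, with label $1$.

Assumption 1 holds. On copy $c$, take the linear function
$$(j-e_{c,r_c})^2-\tfrac12-(2Km)^2(i-r_c)^2,$$
which is positive exactly on row $r_c$ with the special point removed. These classifiers can be learned with two mistakes per copy: one reveals the row, and the other reveals the special point.

*The stream.* Let each of the $\Lambda:=q(N+K)$ tasks arrive according to an independent Poisson process of rate $1$ on $[0,1]$. This produces a Poisson($\Lambda$) number of i.i.d. uniform tasks.

Our parameters satisfy $2\Lambda\le T$ and $\Lambda>1/\delta$. By Chebyshev's inequality, more than $T$ tasks arrive with probability below $\delta$. So the predictor $f$ at time $1$ fails some task that has arrived with probability less than $2\delta$.

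Define the guess $\hat s_{c,u}:=f(x(c,r_c,(u,1)))$ and the following events.

- $V_c$: no positive task of copy $c$ arrives by time $\tau$, and the one whose group contains $u_c$ arrives later.
- $E_c:=V_c\cap\{\hat s_{c,u_c}\ne s_{c,u_c}\}$.
- $S_c^0$: the special task of copy $c$ never arrives.
- $S_c^1$: it arrives by time $\tau$, and never afterwards.

If $f$ solves both the special task and the positive task containing $u_c$, then $\hat s_{c,u_c}=s_{c,u_c}$. So the learner has forgotten on $S_c^1\cap E_c$.

*Step 1: $E_c$ is likely when the special task is absent.* Condition on all arrival times and all rows $r_c$. The $qKm$ bits $s_{c,u}$ remain independent and uniform. Let $I_{c,u}$ be the mutual information between $s_{c,u}$ and the final state. Then $\sum_{c,u}I_{c,u}\le M$.

The conditioning determines whether $S_c^0$ holds. If it does, $u_c$ is uniform and independent of the stream and of $s$. Hence (F3) gives
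$$\Pr(S_c^0\cap E_c)\ge\tfrac12\Pr(S_c^0\cap V_c)-\mathbb E\Big[\frac1{Km}\sum_u\sqrt{I_{c,u}/2}\Big].$$
Also $\Pr(S_c^0\cap V_c)=e^{-2}(1-e^{-(1-\tau)})\ge0.08$. Averaging over $c$,
$$\frac1q\sum_c\Pr(S_c^0\cap E_c)\ge0.04-\sqrt{\frac M{2qKm}}\ge0.03.\tag{4}$$

*Step 2: an early special task looks like an absent one.* Fix $c$, and put $\pi:=1-e^{-\tau}\in[\frac1{2K},\frac1K]$. Condition on the following, but not on $r_c$:

- everything about the other copies;
- the set $U$ of rows of copy $c$ whose negative task has no arrival after $\tau$;
- the columns and arrival times of the negative tasks in rows outside $U$.

For $i\in U$, let $o_i$ indicate that the negative task of row $i$ arrives by time $\tau$, and let $Y_i:=(e_{c,i},o_i)$. The $Y_i$ are independent, and $\Pr(o_i=1)=\pi$.

Let $\sigma$ be the state obtained by feeding the learner all arrivals up to time $\tau$, except the positive tasks of copy $c$. On $V_c$, this is the true state at time $\tau$. The pair $(\sigma,Y)$ is independent of $r_c$.

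Given $r_c=i\in U$, the stream after $\tau$, the bits $s_c$ and the event $V_c$ are generated from $i$, $e_{c,i}$, and randomness independent of $(\sigma,Y)$. So there are functions $\psi_i$ with values in $[0,1]$ such that
$$\Pr(E_c\mid\sigma,Y,r_c=i)=\psi_i(\sigma,e_{c,i}).$$
Let $\nu_i^o$ be the law of $(\sigma,e_{c,i})$ given $o_i=o$. Then
$$\Pr(S_c^1\cap E_c)=\frac\pi N\sum_{i\in U}\int\psi_i\,d\nu_i^1,\qquad \Pr(S_c^0\cap E_c)=\frac{1-\pi}N\sum_{i\in U}\int\psi_i\,d\nu_i^0 .$$

Let $\nu$ be the product of the law of $\sigma$ and the uniform law on columns. We have
$$I(\sigma;Y_i)=\pi\,\mathrm{KL}(\nu_i^1\|\nu)+(1-\pi)\,\mathrm{KL}(\nu_i^0\|\nu).$$
Since $\pi\le1/2$, Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\nu_i^1,\nu_i^0)^2\le I(\sigma;Y_i)/\pi$. By (F3) and Cauchy–Schwarz,
$$\frac1N\sum_{i\in U}\mathrm{TV}(\nu_i^1,\nu_i^0)\le\sqrt{\frac M{\pi N}}\le0.01 .$$
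Removing the conditioning, we obtain
$$\Pr(S_c^1\cap E_c)\ge\pi\big(\Pr(S_c^0\cap E_c)-0.01\big).\tag{5}$$

*Step 3: summing over the copies.* The events $S_c^1$ are independent, and each has probability at most $\pi$. By (4), (5) and Bonferroni's inequality, the learner forgets with probability at least
$$0.02\,\pi q-\tfrac12(\pi q)^2 .$$
Since $200\delta\le\pi q\le800\delta\le0.02$, this is at least $0.01\,\pi q\ge2\delta$, a contradiction.

Therefore $M>qKm/5000=\Omega(mn^2/\delta)$. ∎

### Proof of Proposition 4

Use the tasks from the proof of Theorem 3 with $q=m=1$ and $N=K=\lfloor T/2\rfloor$, and drop the index $c$. Present all negative tasks, and then all positive tasks. A learner that never forgets must have $\hat s_u=s_u$, where $(u,a)$ is the column of the special task.

Let $\sigma$ be the state after the negative tasks. By (F3), replacing $\sigma$ with an independent copy changes the law of $(\sigma,r,e_r)$ by at most $\sqrt{M/(2N)}$ in total variation.

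After this replacement, $u$ is independent of $r$, $s$ and the final state. By (F3) again, $\hat s_u\ne s_u$ with probability at least $\frac12-\sqrt{M/(2N)}$.

So the original learner forgets with probability at least $\frac12-2\sqrt{M/(2N)}$. This is at most $\frac15$ only if $M\ge N/25$. ∎
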